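# Self-identifying Regular Graphs: $n^{\Omega(n)}$ Graphs of Every Fixed Degree Are Determined by Their Spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

Message passing Graph Neural Networks (GNNs) give a single embedding to all $n^{\Theta(n)}$ $d$-regular graphs on $n$ nodes. Identity-aware GNNs add the numbers of closed walks at each node, and after sum pooling these features carry exactly the adjacency spectrum. Asking which regular graphs they identify is therefore the regular case of the van Dam–Haemers problem. Here we prove that, for every fixed $d\ge3$ and every large $n$ with $dn$ even, at least $n^{cn}$ connected $d$-regular graphs are determined by their spectrum among all graphs. This is optimal up to the constant $c=c(d)>0$. We further prove that $d$-regular graphs have $n^{(d/2-1-o(1))n}$ different spectra, which is the optimal exponent. Both proofs use graphs that carry their own identity mark, so that walk counts from one marked place survive pooling.

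## 1 Introduction

Regular graphs are the standard failure case of message passing. Without node features, a message passing GNN is no stronger than the 1-WL test (Xu et al. 2019), so it cannot separate two $d$-regular graphs of the same order.

You, Gomes-Selman, Ying and Leskovec (2021) address this with ID-GNNs, which mark one node at a time. A marked node can count the closed walks through itself, and ID-GNN-Fast supplies these counts directly as features. You et al. measure the gain by counting the distinct representations among 100 sampled regular graphs, and they use sum pooling for graph-level prediction.

Two questions lie behind that experiment. How many representations do regular graphs have in total? How many regular graphs share their representation with no other graph? The questions are hardest when the counts are only summed over the nodes, since the sums are the spectral moments. Haemers (2016) conjectures that almost all graphs are determined by their spectrum. Koval and Kwan (2024) constructed $e^{cn}$ such graphs, which are not regular. We know of no earlier superexponential bound for either question at fixed degree.

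**Present work.** We find the order of the exponent for the second question and its exact value for the first.

**Theorem 1.** *For every $d\ge3$ there is $c>0$ such that, for all large $n$ with $dn$ even, at least $n^{cn}$ non-isomorphic connected $d$-regular graphs on $n$ nodes are determined by their adjacency spectrum among all graphs.*

**Theorem 2.** *For fixed $d\ge3$ and $dn$ even, the number of spectra of connected $d$-regular graphs on $n$ nodes is $\exp\big((d/2-1)\,n\log n-O(n\log\log n)\big)$.*

For comparison, there are $\exp((d/2-1)n\log n+O(n))$ unlabelled $d$-regular graphs (Bollobás 1982).

The proof of Theorem 1 has three new components. **(1)** We show that the spectrum of a regular graph can enforce a system of local wiring rules. **(2)** We build an identity mark into the graph, so that the spectrum reveals walk counts between two marked nodes. **(3)** We arrange for these counts to spell out $\Omega(n\log n)$ bits of freely chosen wiring.

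## 2 Related Work

**Closed walks and node marking.** You et al. (2021, Proposition 2) show that ID-GNNs compute closed-walk counts, which they call cycle counts. Rattan and Seppelt (2023) relate node marking to spectral invariants. Fuhlbrück et al. (2024) study what the walk counts at one node determine. Our results need only the pooled counts, so they hold for every stronger representation.

**Graphs determined by their spectrum.** Van Dam and Haemers (2003) survey the problem, and Van de Berg and Van Werde (2026) consider it for sparse graphs. The closest work is that of Koval and Kwan (2024). We follow their broad plan of first forcing a structure and then reading off its free parameters. Xiang (2026) proves that almost all graphs are determined by the spectra of the graph and its complement. That statement does not cover regular graphs, for which the second spectrum adds nothing.

**Metric graphs.** Proposition 2 is a discrete version of the periodic orbit expansion of Kottos and Smilansky (1999). Gutkin and Smilansky (2001) recover a metric graph from its spectrum when all edge lengths are rationally independent, and we borrow their idea of recognizing orbits by length. To keep the size linear, however, we can use only a bounded number of different lengths. Inequalities between triangle and 4-cycle counts in regular graphs, like the one behind Proposition 1, were studied by Harangi (2013).

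## 3 Preliminaries

Fix $d\ge3$ and put $q=d-1$. All constants may depend on $d$. The ID-GNN-Fast feature of node $v$ is $\mathbf x_v^+[k]=(A^k)_{vv}$. Sum pooling gives $\operatorname{tr}A^k$, and these numbers for $k\le n$ are equivalent to the spectrum. A graph cospectral with a connected $d$-regular graph is connected and $d$-regular, with the same numbers of nodes, triangles and 4-cycles (van Dam and Haemers 2003).

A *bead* is $K_{d+1}$ minus an edge. It has two *ends* of degree $d-1$ and $q$ *inner* vertices. A *core* is a connected $d$-regular multigraph $Y$, loops allowed, with integer edge lengths $\ell(e)\ge0$. Its *expansion* $\Phi(Y)$ replaces each vertex by a $K_d$, with one clique vertex per half-edge. For each edge $e$, the two corresponding clique vertices are joined through a chain of $\ell(e)$ beads, connected end to end by single edges. If $Y$ has $N$ vertices and total length $S$, then $\Phi(Y)$ is $d$-regular on $dN+(d+1)S$ nodes.

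A walk $\alpha$ in a core has $|\alpha|$ edges, total length $\ell(\alpha)$, and $r(\alpha)$ *reversals*, meaning steps that undo the preceding step. Closed walks have a marked start, and their reversals are counted cyclically. We use formal series in $z=1/x$. The *order* of a series is its least exponent.

## 4 Self-identifying Regular Graphs

### 4.1 Construction

**Cells.** Put $p=2d+3$. The cell $Z$ has vertices $(i,c)$, with *position* $0\le i<p$ and *track* $c\in\mathbb Z_{2d}$. *Path edges* join consecutive positions on a track. *Rungs* join tracks at one position, using the disjoint perfect matchings
$$M_s=\{\{c,\,c+1-2s\}:c\text{ even}\},\qquad 0\le s<d.$$
Positions $0$ and $p-1$ carry $M_0,\dots,M_{d-2}$. The other positions carry $M_0,\dots,M_{d-3}$, except that we omit $M_0$ at positions $1,2,4,5$ and omit the rung $\{0,1\}$ at position $3$. The vertices now missing an edge are *ports*.

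The path edges, $M_1$ at position $0$ and $M_0$ at position $p-1$ form a Hamilton cycle. In particular, $Z$ is 2-connected.

**The grid.** Let $W\ge2$, $K\ge4W^2$ and $k_0=2W^2$. Take cells $(k,j)$ for $0\le k<K$ and $0\le j<W$. Cell $(k,j)$ has *level* $k+j$ and *type* $(\kappa(k),\,j\bmod2)$, where $\kappa$ runs through $0,1,2,3,2,3,\dots$. A vertex at position $i$ in this cell has *height* $\eta=4(k+j)+i$. We fill the ports as follows.

- On every track, a *vertical link* joins position $4$ of $(k,j)$ to position $1$ of $(k,j+1)$. A *horizontal link* joins position $5$ of $(k,j)$ to position $2$ of $(k+1,j)$.
- Where the neighboring cell does not exist, the position receives the rungs $M_0$, called a *cap*.
- A cell with $k<k_0$ is *closed*: it receives the *closing rung* $\{0,1\}$ at position $3$.
- On the other cells, choose any permutation $\pi$ preserving level and type. A *data edge* joins vertex $(3,0)$ of each such cell to vertex $(3,1)$ of its image.

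This gives a simple connected $d$-regular graph $Y=Y_\pi$ with $N=2dpKW$ vertices. Let $u,v$ be the vertices $(1,0),(1,1)$ of cell $(0,0)$. The cap rung $uv$ is the *identity edge*, and all other edges are *short*. Write $Y^\circ=Y-uv$.

**Colors.** Color each vertex by its type, position and track. Color each short edge by the colors of its ends, but keep closing rungs and data edges as two distinct parallel colors. The possible colors form a multigraph $X$ depending only on $d$. It is bipartite, by the parity of $i+c$.

The following edges and their colors are *fast*:

- path edges and horizontal links on tracks $0$ and $1$;
- vertical links on track $0$;
- vertical links on track $1$ in the columns $k=0,1$.

All others are *slow*. We direct path edges and links upwards, so that they raise the height by one.

**Lengths.** Let $R=|V(X)|$ and $M=R+1$. Choose a number $\psi(a)$ for each vertex color on tracks $0,1$ and a number $\gamma(e)$ for each slow color. Take these to be distinct powers of $10R$, with every $\gamma$ larger than every $\psi$. They satisfy no nontrivial linear relation with integer coefficients in $[-2R,2R]$. Set $\psi=0$ on the other tracks, and define
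$$g(e)=\begin{cases}\psi(b)-\psi(a)&e\text{ fast, from }a\text{ to }b,\\ \gamma(e)&e\text{ slow},\end{cases}\qquad \ell(e)=\Lambda+Mg(e),$$
where $\Lambda=100RM\max\gamma$. Short lengths are bounded in terms of $d$, and different colors have different lengths. The identity edge receives any length $L\ge C_0N$, where $C_0=C_0(d)$ is sufficiently large.

### 4.2 Spectral Determination: Theoretical Results

We follow an arbitrary cospectral mate of $\Phi(Y)$ through five steps. Full proofs are in the Appendix.

**Every mate is an expansion.**

**Proposition 1.** *Let $Y$ be a simple core with positive lengths. Every graph cospectral with $\Phi(Y)$ is $\Phi(Y')$ for a core $Y'$ with the same $N$ and $S$.*

The reason is that $\Phi(Y)$ attains equality in an inequality between triangle and 4-cycle counts.

**The spectrum counts walks in the core.** For a core $Y$, consider matrices indexed by half-edges. Let $Q$ have a block $J-I$ at each vertex, where $J$ is the all-ones matrix. Let $D$ exchange the halves of each edge $e$ with weight $w^{\ell(e)}$.

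**Proposition 2.** *There are series $t=z^2+\cdots$ and $w=qz^3+\cdots$, algebraic over $\mathbb Q(x)$, and nonzero series $f_1,f_2$, all depending only on $d$, such that*
$$\det(xI-A_{\Phi(Y)})=f_1^Nf_2^S\,F_Y,\qquad F_Y=\det\big(I-t(Q+\rho I)D\big),\qquad \rho=-\frac{(q-1)w}{1+w}.$$

Put $\operatorname{wt}(\alpha)=t^{|\alpha|}\rho^{r(\alpha)}w^{\ell(\alpha)}$. Expanding the logarithm gives
$$-\log F_Y=\sum_{\alpha\text{ closed}}\frac{\operatorname{wt}(\alpha)}{|\alpha|}.\tag{1}$$
The *order of a walk* is that of its weight. Each edge contributes $\omega(e)=3\ell(e)+2$ and each reversal contributes $3$. The leading coefficient has sign $(-1)^{r(\alpha)}$.

From now on, $Y=Y_\pi$ and $Y'$ is a core with the same $N$ and $S$ and with $F_{Y'}=F_Y$.

**The identity survives pooling.** Let $T(Y)$ be the sum of $\operatorname{wt}(\alpha)$ over all walks in $Y^\circ$ from one end of the identity edge to the other.

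**Proposition 3.** *The cores $Y'$ and $Y$ have the same multiset of lengths. Deleting the edge of length $L$ from $Y'$ leaves a simple graph $Y'^\circ$. With that edge as the identity edge, $T(Y')=T(Y)$.*

The series $T$ counts walks between two specified nodes, as the conditional embedding of an ID-GNN does. Proposition 3 also lets us color the short edges of $Y'$ by their lengths.

**Every mate contains a corner of the grid.**

**Proposition 4.** *There are $K'\le K$ and $W'\le W$ such that the vertices of the cells $k<K'$, $j<W'$ (the "rectangle") can be identified with distinct vertices of $Y'$, with the following properties.*

1. *The identity edge of $Y'$ is $uv$.*
2. *The edges of $Z$ in each cell, the links inside the rectangle, and the caps on its sides $k=0$ and $j=0$ are edges of $Y'$ with the same lengths.*
3. *$Y'$ has caps on the other two sides of the rectangle.*
4. *In $Y'$, each port at position $3$ in the rectangle carries either an edge of the data color of its type or the closing rung of its cell. The latter occurs only when $k<k_0$.*

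Local rules alone cannot exclude further components, such as cylinders, attached through data edges. The last step excludes them and recovers $\pi$.

**Walk counts determine the rest.**

**Proposition 5.** *The rectangle is the whole grid, and $Y'=Y$ under this identification.*

The main point is that a data edge from cell $(m-j,j)$ to cell $(m-j',j')$ contributes $\binom mj(j'+1)$ shortest walks from $u$ to $v$. The binomial coefficients grow quickly enough in $j$ to act as place values.

**Proof of Theorem 1.** By Propositions 1–5, each $\Phi(Y_\pi)$ is determined by its spectrum. Taking $Y'=Y_{\pi'}$ shows that different permutations give different spectra.

Given a large $n$, take the largest $W\equiv1\pmod{d+1}$ with $C_1W^3\le n$. Choose $K\in[4W^2,4W^2+d]$ with $2K\equiv n\pmod{d+1}$, which is possible because $dn$ is even. Then $dN=2d^2pKW\equiv n\pmod{d+1}$. Hence some integer $L$ gives exactly $n$ nodes, and $L\ge C_0N$ if the constant $C_1$ is large.

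There are at least $W^2$ levels $m$ with $k_0+W\le m<K$. At each of them, the $\lceil W/2\rceil$ cells with even $j$ have the same type and are not closed. The number of choices of $\pi$ is thus at least
$$(\lceil W/2\rceil!)^{W^2}=\exp\big(\Omega(W^3\log W)\big)=n^{\Omega(n)}.\qquad\square$$

### 4.3 Counting Representations: The Optimal Exponent

The beads in $\Phi(Y)$ cost a constant factor in the exponent. For Theorem 2 we only need our graphs to differ in spectrum from one another, so we can spend almost all nodes on trees with freely wired leaves. Parity then supplies the identity mark. The graph is bipartite away from one root, so every odd closed walk passes through that root. Appendix F gives the construction and proof.

## 5 Conclusion

Summed closed-walk counts identify $n^{\Theta(n)}$ connected regular graphs of every fixed degree $d\ge3$. Their number of distinct values has the same exponent as the number of regular graphs.

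Two limits remain. We do not prove that almost every regular graph is determined by its spectrum, and our constant $c$ is small. The features must also be long: pooled counts up to length $\lambda$ take at most $\prod_{k\le\lambda}(nd^k+1)$ values, so any result of this size needs $\lambda=\Omega(\sqrt{n\log n})$.

## Appendix

### A Proof of Proposition 1

Let $G\ne K_{d+1}$ be connected and $d$-regular, with $c_3$ triangles, $c_4$ four-cycles and $c_4^*$ induced four-cycles. For a node $a$, let $m(a)\ge1$ count the non-adjacent pairs in its neighborhood. Let $n_i(a)$ count the triples of neighbors spanning exactly $i$ edges. Then
$$\sum_in_i=\binom d3,\qquad \sum_i i\,n_i=(d-2)\Big(\binom d2-m\Big),$$
$$3c_3=\sum_a\Big(\binom d2-m\Big),\qquad 8c_4=8c_4^*+\sum_a(6n_3+4n_2).$$
Since $6n_3+4n_2=3\sum_i i\,n_i-3\sum_in_i+3n_0+n_2$, the spectrum determines $\sum_am(a)$ and
$$\delta(G)=8c_4^*+\sum_a\big(3n_0+n_2+m-q\big).$$

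Every summand is nonnegative. It is positive if $m>q$. If $m\le q$, each non-adjacent pair of neighbors has at least $d-2-(m-1)=q-m$ common neighbors within the neighborhood. Thus $n_2\ge m(q-m)\ge q-m$.

A zero summand therefore requires $m=1$, or else $m=q$ and $n_0=n_2=0$. In the second case, the complement of the neighborhood is complete bipartite with $d-1$ edges, so it is a star. Hence $\delta(G)=0$ forces every neighborhood to be $K_d$ minus an edge or $K_{d-1}\sqcup K_1$.

The graph $\Phi(Y)$ has only these neighborhoods, both of which contribute zero, and it has no induced 4-cycle. So every mate $G$ has $\delta(G)=0$.

In $G$, the closed neighborhood of a node with $m=1$ is a bead. Each end of that bead has an outside neighbor adjacent to no inner vertex. The inner vertices are then the unique $K_{d-1}$ in the neighborhood of that end. It follows that distinct beads are disjoint, and that every $K_d$ meeting a bead lies inside it.

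Every other node lies in a unique $K_d$ and has exactly one further edge. Thus $G$ is partitioned into beads and copies of $K_d$. Their numbers are fixed by $n$ and $\sum_am(a)$, so they equal $S$ and $N$. As $N>0$ and $G$ is connected, all beads lie in chains between cliques. $\square$

### B Proof of Proposition 2

Put $\beta=q/(x-q+1)$. Define $\sigma=z+\cdots$ and $w=qz^3+\cdots$ by
$$(x-\beta)\sigma-\beta w=1,\qquad (x-\beta)w-\beta\sigma=\sigma w.\tag{2}$$
These series are obtained by iterating $\sigma=(1+\beta w)/(x-\beta)$ and $w=\beta\sigma/(x-\beta-\sigma)$. Eliminating $w$ gives a quadratic equation for $\sigma$, so both are algebraic.

**Chains.** Eliminate the inner vertices of a bead from $xI-A$ by a Schur complement. This contributes a fixed factor and leaves a block on its ends with diagonal $x-\beta$ and off-diagonal $-\beta$. A chain of $\ell\ge1$ beads becomes a tridiagonal block. Call its determinant $\Delta_\ell$.

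Place the values $1,\sigma,w,\sigma w,\dots,w^\ell,\sigma w^\ell$ on the first clique vertex, the $2\ell$ bead ends and the last clique vertex. By (2), they solve the equations at the bead ends, as does the reversed sequence. Eliminating the chain therefore subtracts
$$E=(\sigma+D)(1+\sigma D)^{-1}$$
on its two clique vertices, where $D$ is restricted to this edge.

The off-diagonal entry of $E$ is $w^\ell(1-\sigma^2)/(1-\sigma^2w^{2\ell})$. By the cofactor formula it also equals $\beta^\ell/\Delta_\ell$. Hence
$$\Delta_\ell=(\beta/w)^\ell\,\det(1+\sigma D)/(1-\sigma^2).$$
Both formulas remain correct for $\ell=0$, with $\Delta_0=1$.

**Cliques.** Up to factors of the form $f_1^Nf_2^S$, the characteristic polynomial is now
$$\det(x-Q-E)\det(1+\sigma D)=\det(x-\sigma-Q)\det(I-UD),$$
where $U=(1-\sigma^2)(x-\sigma-Q)^{-1}-\sigma$. The first factor on the right is the $N$-th power of a fixed series. With $y=x-\sigma$, each block of $U$ has off-diagonal entry $t$ and diagonal entry $t\rho$, where
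$$t=\frac{1-\sigma^2}{(y+1)(y-q)},\qquad \rho=\frac{(y-q+1)(1-\sigma x)+q\sigma}{1-\sigma^2}.$$

It remains to simplify $\rho$. Put $s=\beta(\sigma+w)$. Then
$$\sigma x=1+s,\qquad wx=s+\sigma w,\qquad q(\sigma+w+s)=s(x+1),$$
which gives $\rho=(s\sigma-qw)/(1-\sigma^2)$. The first two equations imply
$$s(\sigma-w)=w(1-\sigma^2),\qquad(\sigma-w)(x+1)=(1+\sigma)(1-w).$$
Multiplying the third by $\sigma-w$ and cancelling $1-w$ gives $q(\sigma^2+w)=s(1+\sigma)$. Consequently
$$(1+w)(s\sigma-qw)+(q-1)w(1-\sigma^2)=(1+w)s\sigma-ws(1+\sigma)-s(\sigma-w)=0.$$
This is the stated formula for $\rho$. $\square$

### C Proof of Proposition 3

**Lengths.** Let $\ell_0$ be the least length in $Y$. All short lengths are below $1.1\ell_0$. Going back and forth along an edge of length $\ell$ has order $6\ell+10$, and the series (1) for $Y$ has order $6\ell_0+10$.

In any core, a closed walk with at least three edges and a reversal can be lowered in order by deleting the reversed pair of steps. So the closed walks of least order have zero or two reversals, and their leading coefficients cannot cancel. Therefore $Y'$ has no closed walk of order below $6\ell_0+10$. In particular, its edges have length at least $\ell_0$, and its loops have order at least $6\ell_0$.

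Modulo $z^{9\ell_0}$, only single loops, back-and-forth walks and pairs of parallel edges now contribute to (1). Thus
$$2t\,P_1(w)+t^2\Big(\rho^2\big(P'(w^2)-P(w^2)\big)+2P_2(w)\Big)\equiv0.$$
Here $P,P'$ enumerate the edges of $Y,Y'$ by length, and $P_1,P_2$ enumerate the loops and the parallel pairs of $Y'$ by total length.

The two terms, if nonzero, have orders $2$ and $1$ modulo $3$. Each must therefore vanish modulo $z^{9\ell_0}$. The first gives that loops have length at least $3\ell_0$. The second gives
$$(q-1)^2w^2\big(P'(w^2)-P(w^2)\big)+2(1+w)^2P_2(w)\equiv0\pmod{w^{3\ell_0-1}}.$$
The first summand is even in $w$, and $P_2$ has nonnegative coefficients. A term of $P_2$ of degree at most $3\ell_0-3$ would leave a positive coefficient at an odd degree below $3\ell_0-1$. So there is no such term, and $P'(w^2)\equiv P(w^2)\pmod{w^{3\ell_0-4}}$.

Hence $Y'$ has the same short lengths as $Y$, with no loops or parallel pairs among those edges. Since $N$ and $S$ agree, it has exactly one more edge, of length $L$.

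**The series $T$.** Exactly two entries of $D$ equal $w^L$, so
$$F_Y=F_0+w^LF_1+w^{2L}F_2,$$
where the $F_i$ are polynomials in $t,\rho,w$ of degree $O(N)$, independent of $L$. Define $F_i'$ likewise for $Y'$.

The elements $t,\rho,w$ lie in a fixed function field of one variable, on which order is a valuation. A nonzero element of such a field has as many zeros as poles. A nonzero value of a polynomial of degree $O(N)$ in $t,\rho,w$ therefore has order $O(N)$, which is below $3L$ when $C_0$ is large. So $F_Y=F_{Y'}$ gives first $F_0=F_0'$ and then $F_1=F_1'$.

Finally, treat $w^L$ as a variable in (1). The linear term comes from closed walks using the identity edge once, in either direction. This gives $-F_1/F_0=2t\,T(Y)$, where $F_0=1+O(z)$. Thus $T(Y)=T(Y')$. $\square$

### D Proof of Proposition 4

Put $\omega_0=3\Lambda+2$, and extend $g$ additively to walks and multisets. A closed walk on short edges has order
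$$|\alpha|\,\omega_0+3\big(Mg(\alpha)+r(\alpha)\big).$$
By the choice of $M$ and $\Lambda$, this number determines the triple $(|\alpha|,g(\alpha),r(\alpha))$ when $|\alpha|\le R$. Longer walks and walks using the identity edge have larger order. Walks with the same triple have the same weight.

It follows that **$Y^\circ$ and $Y'^\circ$ have equally many closed walks with each such triple**. Otherwise, the differing triple of least order would contradict (1).

**Lemma 1.** *Let $\mathcal A,\mathcal B$ be multisets of edge colors with $|\mathcal A|=|\mathcal B|\le R$ and $g(\mathcal A)=g(\mathcal B)$. If $\mathcal A$ contains at most one fast link, then $\mathcal A=\mathcal B$.*

**Proof.** Compare coefficients of the $\gamma$'s and $\psi$'s. The slow parts agree. The fast parts have the same size and the same *boundary*, meaning in-degree minus out-degree at each vertex of $X$.

A path edge changes the position by $+1$ and a link changes it by $-3$. So the numbers of fast links agree. If there is one, summing the boundary over positions gives its track and the types of its tail and head, which identify it. The remaining fast edges lie on disjoint directed paths, where the boundary determines all multiplicities. $\square$

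**Vertex colors.** In a simple graph, closed 4-walks with exactly two reversals correspond to paths with two edges. No vertex of $Y$ meets two links. By Lemma 1, any two colors meeting at a vertex of $Y'^\circ$ also meet at a vertex of $Y^\circ$. They are therefore distinct, non-parallel and adjacent in $X$.

Since $X$ is bipartite, the colors at a vertex of degree at least two have a unique common end. We take it as the color of that vertex.

**Cycles.** Let $C$ be a cycle of $X$ with at least four edges. A *copy* of $C$ is a cycle whose colors read $C$. A closed walk using each color of $C$ once must read them in cyclic order, so it traces a copy. Distinct copies are vertex-disjoint, because the edges at a vertex have distinct colors. Lemma 1 now gives:

$(*)$ *If $C$ has at most one fast link, then $Y^\circ$ and $Y'^\circ$ contain equally many copies of $C$.*

**Cells.** Apply $(*)$ to the Hamilton cycle of $Z$ in each type. The resulting copies in $Y'^\circ$ are disjoint and cover $N$ vertices, hence all vertices. Call them the cells of $Y'$.

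Let $e$ be the color of any other rung, including cap rungs and closing rungs. Together with an arc of the Hamilton cycle it forms a cycle $C$. In $Y^\circ$ there are as many copies of $C$ as edges of color $e$. The same then holds in $Y'^\circ$, so every edge of color $e$ joins the correct two vertices of one cell. By counting, every cell contains all edges of $Z$.

**Links.** Take a link color on a track $c\ne2$ and the corresponding color on track $2$. With an arc in each of their two types, they form a cycle having at most one fast link. In $Y^\circ$, the number of its copies equals the number of links of either color. So the same holds in $Y'^\circ$. Thus links come in full bundles of $2d$, each bundle joining the correct ports of two cells.

Every port has exactly one edge outside $Z$. Counting link and cap ends at each vertex color shows that the identity edge of $Y'$ joins vertices $u',v'$ with the colors of $u,v$.

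Let $o$ be the cell of $u'$. It has no incoming vertical bundle. Its vertex $(1,1)$ cannot carry a cap rung, as that rung would end at $u'$. So this vertex is $v'$. The cell $o$ has type $(0,0)$, so it has no incoming horizontal bundle either.

**Counting patterns.** A bundle is absent exactly when the cap rung $\{2,3\}$ is present at its position. Since $Z$ is 2-connected, each of the following patterns is witnessed, type by type, by a cycle of $X$ with no fast link:

- a cell with one or two specified caps or closing rungs;
- two closed cells joined by a horizontal bundle, or by a vertical one (use the links on tracks $2$ and $3$);
- a *square* of four cells, in which a horizontal and a vertical step commute (use track $2$).

By $(*)$, each pattern occurs equally often in $Y$ and $Y'$.

**The rectangle.** Fix one horizontal and one vertical direction. By inclusion–exclusion, exactly $(K-1)(W-1)$ cells of $Y'$ have bundles in both directions. This is also the number of squares. Each square has one corner of this kind, and that corner determines it. Hence every horizontal and vertical bundle at a common cell extend to a square.

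Follow horizontal bundles from $o$ to obtain a maximal path of $K'$ cells, and vertical bundles to obtain one of $W'$ cells. Completing squares gives a $K'\times W'$ array. A bundle crossing one of its sides would propagate along that side by completing squares, contradicting the choice of $o$, $K'$ or $W'$.

The cells of the array are distinct, because their coordinates count the possible backward steps. Their types agree with those in $Y$, because bundles determine successive types. Only $K$ cells lack an incoming vertical bundle, so $K'\le K$. Similarly $W'\le W$. This proves properties 1–3.

Finally, $Y'$ has $k_0W$ closed cells. Of these, $k_0$ lack an incoming vertical bundle, and there are $k_0(W-1)$ vertically joined closed pairs. So the vertical predecessor of a closed cell, when it exists, is closed. The same count applies horizontally. A closed cell $(k,j)$ thus gives $k+1$ closed cells in the bottom row, whence $k<k_0$. This proves property 4. $\square$

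### E Proof of Proposition 5

**A potential.** Put $\Omega(a)=\omega_0\eta(a)+3M\psi(a)$. Every short edge $e=ab$ of $Y$ satisfies
$$\omega(e)\ge|\Omega(b)-\Omega(a)|.$$
Equality holds exactly for fast edges. For an edge that changes track, the excess is at least $\omega_0$.

So a walk in $Y^\circ$ from $u$ to $a$ has order at least $\Omega(a)-\Omega(u)$, with equality exactly for ascending fast paths. If $a$ is not on track $0$, the bound increases by $\omega_0$. The same holds for $v$ and track $1$.

Ascending fast paths correspond to monotone lattice paths. There are $\binom{k+j}j$ of them from $u$ to vertex $(3,0)$ of cell $(k,j)$. For $k\ge1$ there are $j+1$ from $v$ to vertex $(3,1)$, since vertical steps are allowed only in the first two columns.

**The first disagreement.** Call a short edge *common* if it has both ends in the rectangle and occurs in both graphs with the same color. A *frontier vertex* is a rectangle vertex incident with a short edge that is not common. As degrees agree, this means the same in both graphs. If there is no frontier vertex, the connectivity of $Y^\circ$ gives the proposition.

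Otherwise, let $H$ be the least height of a frontier vertex. Walks using only common edges cancel in $T(Y)-T(Y')$. Every other walk begins with a common walk from $u$ to a frontier vertex $a$, and ends with a common walk from a frontier vertex $b$ to $v$.

Recall that $\eta(u)=\eta(v)=1$ and that $18M\max\gamma<\omega_0/10$. By the potential bound, if such a walk has order below $(2H-\tfrac12)\omega_0$, then:

- $\eta(a)=\eta(b)=H$;
- $a$ is on track $0$ and $b$ is on track $1$;
- the middle of the walk is a single non-common edge $ab$.

Call a non-common edge between such vertices $a,b$ *critical*.

For a critical edge $e=ab$, the walks of least order consist of a fast ascent, the edge $e$ and a fast descent. They stay in the rectangle and have order
$$(2H-1)\omega_0+3M\big(\gamma(e)+\psi(a)+\psi(b)-\psi(u)-\psi(v)\big)<(2H-\tfrac12)\omega_0.$$
Their weight depends only on the color of $e$, and different colors give different orders.

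We show that a critical edge exists, and that for every color having one, the numbers of these walks in $Y$ and $Y'$ differ. The color of least order then gives $T(Y)\ne T(Y')$, contradicting Proposition 3. By Proposition 4, frontier vertices have position $3$, $4$ or $5$, so there are two cases.

**Case 1: position 4 or 5.** Here $H\not\equiv3\pmod4$. At a frontier vertex of height $H$, the graph $Y$ has a link leaving the rectangle and $Y'$ has a cap. The rung $\{0,1\}$ of that cap is critical. The graph $Y$ has no critical edge, so the numbers differ.

**Case 2: position 3.** Here $H=4m+3$. All cells of $Y$ at level $m$ lie in the rectangle. Otherwise a link would leave the rectangle from a lower level, giving a lower frontier vertex. The non-common edge of $Y$ at a frontier vertex of height $H$ is therefore critical.

By Proposition 4, only $Y$ can have critical closing rungs. If $m<k_0$, only $Y'$ can have critical data edges. In both situations the numbers differ.

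It remains to consider a data color when $m\ge k_0=2W^2$. A critical edge from cell $(m-j,j)$ to cell $(m-j',j')$ contributes $\binom mj(j'+1)$ walks. The difference between the graphs is thus
$$\sum_{0\le j<W}\binom mj\,\delta_j,\qquad \delta_j\in\mathbb Z,\quad|\delta_j|\le W.$$
Some $\delta_j$ is nonzero, since a port has at most one data edge in each graph and critical edges are not common. Consecutive binomial coefficients here have ratio $(m-j)/(j+1)\ge W+1$. The last nonzero term therefore exceeds the absolute sum of all earlier terms, and the difference is nonzero. $\square$

### F Proof of Theorem 2

The upper bound follows from the count of regular graphs in Section 1. For the lower bound, we use fresh notation. Let $\Delta$ be a power of $q$ with $\log n\le\Delta<q\log n$, and put
$$Q=\lfloor n/\log^5n\rfloor,\qquad P=Q\Delta,\qquad b=Q+1.$$

**A counting circuit.** We build a connected graph $\Sigma$ of maximum degree $3$, with edges only between consecutive heights and a root of degree $1$ at height $0$. The *value* of a vertex is the number of ascending paths to it from the root. The circuit has $2P$ outputs at a common height:

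- *row outputs* of values $b^{\Delta i}$, for $0\le i<P$;
- *column outputs* of values $c\,b^g$, for $1\le c\le Q$ and $0\le g<\Delta$.

Splitting and merging paths copies and adds values. By Horner's rule, multiplication by an integer $a$ takes $O(1+\log a)$ vertices.

For the rows, use a binary tree with $r=\lceil\log_2P\rceil$ stages. At stage $s$, one branch of each split is multiplied by $b^{\Delta2^{r-s}}$, and the other is a path of equal depth. For the columns, use a binary tree followed by $P$ separate multipliers padded to equal depth. Align the two parts by one initial path. The total size is $O(P\Delta\log^2n)=O(n/\log n)$.

Continue each output by a path of $B$ vertices. The $\beta$-th vertices of these paths are the *terminals of block $\beta$*.

**A regular graph.** Take $2d$ copies of $\Sigma$ as tracks, and add the rungs $M_0,\dots,M_{d-\deg a-1}$ at each vertex $a$.

In each block, pair the row terminals with the column terminals. For each pair $(a,a')$, delete the rungs $\{0,1\}$ at both and join $(a,1)$ to $(a',0)$. Hang a complete $q$-ary tree upwards from each of $(a,0)$ and $(a',1)$. Each tree has $(\Delta-1)/(q-1)$ vertices and $\Delta$ free half-edges at its leaves. It inherits the track of its terminal.

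A *wiring* of a block chooses numbers $c(i,g)\in\{1,\dots,Q\}$ so that, for each $g$, every value occurs $\Delta$ times. For each $(i,g)$, join a leaf of row tree $i$ to a leaf of column tree $(c(i,g),g)$, choosing free half-edges by a fixed rule. The graph is now simple, $d$-regular and bipartite, by the parity of height plus track.

At the root, replace the rung $\{0,1\}$ by a chain of one bead. Also take a connected $d$-regular graph, delete a non-bridge edge, and insert it in the same way in place of the root rung $\{2,3\}$. Choose the size of this last graph to make the total $n$, with $B$ as large as possible. The parity condition on that size holds because $dn$ is even. Both inserted graphs get height $0$. The result is connected.

**Different wirings have different spectra.** Suppose two choices first differ in block $\beta$, whose leaves have height $H$. Consider closed walks with $2H+5$ steps that use an edge on which the two graphs differ.

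Such a walk is odd, so some passage through an inserted graph violates the bipartition. That passage is either a crossing of even length at least $4$ or a return of odd length at least $5$. The walk also needs at least $2H$ steps that change height and one step on the differing edge.

So the walk consists exactly of an ascent, one differing edge at height $H$, a descent and a crossing of length $4$. The differing edge joins tracks $0$ and $1$, so the crossing is one of the $q$ shortest crossings of the bead.

The difference of the traces $\operatorname{tr}A^{2H+5}$ is therefore $2q(2H+5)$ times the difference of the two numbers
$$\sum_{i,g}c(i,g)\,b^{\Delta i+g}.$$
These have different base-$b$ expansions, so the spectra differ.

**Counting.** Each block has $\big(P!/(\Delta!)^Q\big)^\Delta\ge(Q/e)^{P\Delta}$ wirings and uses $\frac{2P\Delta}{d-2}(1+O(1/\Delta))$ nodes. Hence $BP\Delta=(d/2-1)n\,(1-O(1/\log n))$. The number of spectra is at least
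$$(Q/e)^{BP\Delta}=\exp\big((d/2-1)\,n\log n-O(n\log\log n)\big).\qquad\square$$
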